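\documentclass[11pt]{article}
\usepackage[hmargin=1in,vmargin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{lwe}{The LWE assumption}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\F{\mathscr F}
\def\eps{\varepsilon}
\def\ii{\mathrm i}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{The polynomial-time threshold for explicit continuous\\ random energy models, under a lattice assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Addario-Berry and Maillard found the energy $x_*$ up to which the continuous random energy model (CREM) can be optimized with few \emph{queries}. We study versions of this model which are sums of polynomially many random plane waves, and we give the algorithm the entire instance. Assuming the hardness of Learning With Errors (LWE), which follows from the worst-case quantum hardness of approximate lattice problems, we prove that $x_*$ is the exact threshold for \emph{all polynomial-time algorithms}. It is strictly below the maximum whenever the covariance profile is not concave.

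The result holds on the hypercube, where the covariance is exactly that of the CREM, and in two models with no built-in tree. One is a random trigonometric sum in one variable. The other is a plane-wave version of a spherical spin glass whose mixture spans a superpolynomial range of degrees; there the threshold agrees to leading order with the value $\mathsf{ALG}$ of Subag and of Huang and Sellke. On the hypercube we also determine, under LWE and at every temperature, the least Kullback--Leibler divergence per spin from the Gibbs measure that a polynomial-time sampler can achieve.
\end{abstract}

\section{Introduction}

Let $a:[0,1]\to\R_+$ be a Riemann-integrable probability density and let $A$ be its distribution function. Write $|v\wedge w|$ for the length of the common prefix of $v,w\in\{0,1\}^N$. The \emph{continuous random energy model} (CREM) of Bovier and Kurkova \cite{BK} is the centred Gaussian process $X$ on $\{0,1\}^N$ with covariance $NA(|v\wedge w|/N)$. With $\hat a$ the derivative of the concave hull $\hat A$ of $A$, put
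\[
x_*=\sqrt{2\log2}\int_0^1\sqrt{a(t)}\,dt,\qquad x_s=\sqrt{2\log2}\int_0^1\sqrt{\hat a(t)}\,dt .
\]
The maximum of $X$ is $(x_s+o(1))N$, and $x_*<x_s$ unless $A$ is concave. Addario-Berry and Maillard \cite{ABM} proved that finding a state with $X_v\ge xN$ takes linearly many queries if $x<x_*$ and exponentially many if $x>x_*$.

That lower bound rests on lack of information: an instance has exponentially many independent parameters, and the algorithm reads few of them. In the optimization problems which motivate \cite{ABM}, the instance has polynomial size and only computation is scarce. We show that $x_*$ is a threshold in this sense too.

Our landscapes are sums of $m$ plane waves on a state space $\Omega\subset\R^d$,
\begin{equation}\label{eq:Y}
Y(z)=\sqrt{\frac Nm}\;\re\sum_{j=1}^m\zeta_j\,e^{2\pi\ii\langle\omega_j,z\rangle}.
\end{equation}
The real and imaginary parts of the amplitudes $\zeta_j$ are independent standard Gaussians. Independently of them, the pairs $(s_j,\omega_j)$ are iid copies of a pair $(s,\omega)$. The \emph{scale} $s$ has density $a$, and given $s$ the \emph{frequency} $\omega$ is drawn in one of three ways.
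\begin{itemize}
\item \emph{The cube.} Here $\Omega=\{0,1\}^N$. The first $\lceil Ns\rceil$ coordinates of $\omega$ are independent and uniform on $[0,1]$, and the others are zero. The covariance of $Y$ is then exactly that of the CREM.
\item \emph{The interval.} Here $\Omega=[0,1]$, $d=1$, $L=N$, and $\omega=2^{Ls}Z$ with $Z$ standard Gaussian.
\item \emph{The sphere.} Here $\Omega$ is the unit sphere of $\R^d$, $N=dL$, and $\omega=2^{Ls}Z$ with $Z$ standard Gaussian in $\R^d$. We let $d\to\infty$, and $L=L(d)$ is an integer with $L/\log d\to\infty$ and $L/d\to0$.
\end{itemize}
We assume throughout that $m/N\to\infty$ and $m\le N^{O(1)}$, and for the sphere that $m\ge N^{11}$. We also assume that $m$ and $L$ can be computed in time polynomial in $N$, and that $s$ can be sampled in time polynomial in the number of bits of precision. The last condition holds, for example, if $a$ is piecewise polynomial with rational coefficients and breakpoints.

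An algorithm receives the whole \emph{instance} $(s_j,\omega_j,\zeta_j)_{j\le m}$, rounded to $N^2$ binary places, and returns a state. A lower bound now needs a complexity assumption, since $\mathsf P=\mathsf{NP}$ would make it easy to nearly maximize $Y$. We use the standard one of lattice cryptography.

\begin{lwe}
Fix any integer $c\ge2$ and let $q$ be the least prime with $q\ge n^c$. Let $B$ be a uniform matrix over $\Z_q$ with $n$ columns and polynomially many rows. Let $\mathbf s$ and $\mathbf u$ be uniform vectors over $\Z_q$, and let the entries of $\mathbf e$ be centred Gaussians of variance $n$, rounded to integers. All of these are independent. Then every polynomial-time algorithm has advantage $n^{-\omega(1)}$ in distinguishing $(B,B\mathbf s+\mathbf e\bmod q)$ from $(B,\mathbf u)$.
\end{lwe}

Regev \cite[Theorem 1.1 and Section 4]{Regev} proved that if this assumption fails, then for infinitely many $n$ a polynomial-time quantum algorithm approximates the length of the shortest vector of \emph{every} $n$-dimensional lattice within a polynomial factor. In our lower bounds, algorithms may be randomized or quantum, provided that the assumption is made for the same class. The algorithms we construct are classical.

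\begin{theorem}\label{th:main}
In each of the three models, $N^{-1}\max_\Omega Y\to x_s$ in probability, and the following holds.
\begin{enumerate}
\item For all $x<x_*$, some polynomial-time algorithm finds a state $z$ with $Y(z)\ge xN$ with high probability.
\item Assume LWE. For all $x>x_*$, every polynomial-time algorithm finds a state $z$ with $Y(z)\ge xN$ with probability at most $N^{-\omega(1)}$.
\end{enumerate}
\end{theorem}

There is a counterpart at positive temperature. Let $f(b)=\log2+b^2/2$ for $0\le b\le\sqrt{2\log2}$ and $f(b)=b\sqrt{2\log2}$ for larger $b$, and put
\[
\kappa(\beta)=\int_0^1f\big(\beta\sqrt{\hat a(t)}\big)\,dt-\int_0^1f\big(\beta\sqrt{a(t)}\big)\,dt .
\]

\begin{theorem}\label{th:gibbs}
Consider the cube, fix $\beta,\eps>0$, and let $\mu_\beta(z)\propto e^{\beta Y(z)}$. Write $\nu$ for the law of an algorithm's output given the instance.
\begin{enumerate}
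\item Some polynomial-time algorithm has $D_{KL}(\nu\|\mu_\beta)\le(\kappa(\beta)+\eps)N$ with high probability.
\item Assume LWE. Every polynomial-time algorithm has $D_{KL}(\nu\|\mu_\beta)\ge(\kappa(\beta)-\eps)N$ with high probability.
\end{enumerate}
\end{theorem}

\subsection{Discussion - $x_*$ as a ground state energy}

Cut the range of scales into $K$ equal bands. The waves in band $k$ have total variance about $p_kN$, where $p_k=A(k/K)-A((k-1)/K)$. They depend on about $N/K$ digits of the state which earlier bands cannot resolve. With the coarser digits frozen, the band therefore contributes at most about $N\sqrt{2\log2\cdot p_k/K}$, and for large $K$ these numbers add up to about $x_*N$. To do better, one must use the exponentially many choices of the coarser digits to make some band unusually large.

We construct instances in which this is impossible. In them, each band depends on the coarser digits essentially only through a label with $2^{\delta N}$ values, where $\delta$ is as small as we like. A union bound then shows that the \emph{maximum} of such an instance is at most $(x_*+\eps)N$. Under LWE these instances cannot be distinguished from genuine ones, whereas a state of higher energy would distinguish them.

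The labels come from the \emph{lossy} LWE matrices of Goldwasser, Kalai, Peikert and Vaikuntanathan \cite{GKPV}; see also \cite{PW,AKPW}. Using lossiness to show that rare outputs are hard to find is a known idea in cryptography \cite{Zhandry}. For the interval and the sphere we store the matrix in the digits of the frequencies, in the spirit of the modulus--dimension tradeoff of \cite{BLPRS}. What makes the method sharp here is that one lossy matrix hides the coarse digits from all bands at once. The entropy it leaves is just the entropy that the greedy algorithm of \cite{ABM} uses.

\subsection{Discussion - thresholds, spin glasses, and lattices}\label{sec:discussion}

For mean-field spin glasses, exact algorithmic thresholds are known for restricted classes of algorithms. Consider a spherical model in dimension $d$ with covariance $d\,\xi(\langle z,z'\rangle)$, for a fixed mixture $\xi$ without external field. Subag's Hessian ascent \cite{Subag} reaches the energy $d\cdot\mathsf{ALG}$, where $\mathsf{ALG}=\int_0^1\sqrt{\xi''}$, and Huang and Sellke \cite{HS1,HS2} proved that no Lipschitz algorithm does better. Our model on the sphere has a covariance of this form, with
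\begin{equation}\label{eq:xi}
\xi(t)=L\int_0^1\exp\big(-4\pi^24^{Ls}(1-t)\big)\,a(s)\,ds,
\end{equation}
and we check in Section~\ref{sec:sphere} that $d\int_0^1\sqrt{\xi''}=(x_*+o(1))N$. Under LWE, the formula for $\mathsf{ALG}$ thus gives the true polynomial-time threshold of this model. The mixture \eqref{eq:xi} varies with $d$, and $Y$ is Gaussian only given the frequencies. Our results say nothing about the $p$-spin model with fixed $p$.

Gamarnik \cite{Gamarnik} asked for evidence of hardness in random optimization based on worst-case assumptions. The closest work we know is that of Vafa and Vaikuntanathan \cite{VV}. From lattice assumptions, they obtain the threshold of the symmetric binary perceptron up to an arbitrarily small power of the aspect ratio, or a polylogarithmic factor under a stronger assumption. For number partitioning they obtain it up to roughly a logarithmic factor in the exponent. In Theorem~\ref{th:main} the two bounds agree in the leading constant.

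Representations such as \eqref{eq:Y} are known as random Fourier features \cite{RR}. Their use as glassy landscapes is studied in \cite{LF}, and lattice assumptions are used in \cite{GKVZ} to hide backdoors in them. Euclidean fields with the thermodynamics of the CREM were introduced by Fyodorov and Bouchaud \cite{FB}.

Addario-Berry and Maillard predicted from their query bound that the polynomial-time threshold of a random problem can lie on either side of the condensation threshold $x_c$. The cube has the free energy of the CREM (Proposition~\ref{prop:statics}), so $x_c=\sqrt{2\log2/\hat a(0+)}$, and under LWE both cases occur. If $A(t)=t^2$, then $x_*=\frac{2\sqrt2}3x_c$. If $a$ takes the values $2,0,1$ on $[0,\frac14]$, $(\frac14,\frac12]$, $(\frac12,1]$, then $x_c<x_*<x_s$.

They also conjectured a threshold $\beta_G$ for sampling with divergence $o(N)$. Ho \cite{Ho}, building on \cite{HM}, proved that it exists in the query model. The same paper shows that a blockwise sampler has divergence $(\kappa(\beta)+o(1))N$ for the CREM, and that $\kappa(\beta)=0$ exactly when $\beta\le\beta_G$. Here $\beta_G=\sqrt{2\log2}/\operatorname{ess\,sup}_{\{A\ne\hat A\}}\sqrt a$, with $\beta_G=\infty$ for concave $A$. Theorem~\ref{th:gibbs} shows that, under LWE, this sampler is optimal on the cube among all polynomial-time samplers at every temperature.

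\medskip
\noindent{\bf Overview.}
Sections~\ref{sec:alg} and~\ref{sec:hard} prove the two numbered parts of Theorem~\ref{th:main}; the main argument is in Section~\ref{sec:hard}, which can be read first. Section~\ref{sec:gibbs} proves Theorem~\ref{th:gibbs}, and Section~\ref{sec:open} lists open questions. The maximum and the free energy are computed in Appendix~\ref{sec:app}.

\medskip
\noindent{\bf Notation.}
Constants $C$ depend only on $a$. We write $\F$ for the $\sigma$-field generated by the scales and frequencies, and $Y_J$ for the sum \eqref{eq:Y} restricted to $j\in J$. We call the interval and the sphere the \emph{Euclidean models}; in both, $N=dL$ and $\log N=o(L)$. Let $\mathcal E$ be the event that $\sum_j|\zeta_j|\le2m$ and, in the Euclidean models, that $\|\omega_j\|_\infty\le N2^{Ls_j}$ for all $j$. It has probability $1-e^{-\Omega(N)}$, and on $\mathcal E$,
\begin{equation}\label{eq:phase}
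|Y_J(z)-Y_J(z')|\le4\pi\sqrt{Nm}\,\max_{j\in J}\dist\big(\langle\omega_j,z-z'\rangle,\Z\big).
\end{equation}
We describe algorithms in real arithmetic. On $\mathcal E$ the functions they evaluate are $2^{O(N)}$-Lipschitz, and approximate maximizers and eigenvectors suffice, so polynomially many bits are enough. A point of the sphere is represented by a nonzero rational vector in its direction.

\section{Existence of a polynomial-time algorithm for $x<x_*$}\label{sec:alg}

For a finite family $V=(V_u)$ let $\Phi_\beta(V)=\beta^{-1}\log\sum_ue^{\beta V_u}$ and $\Phi_\infty(V)=\max_uV_u$. Let $\varphi_\beta(\alpha)=f(\beta\sqrt\alpha)/\beta$ and $\varphi_\infty(\alpha)=\sqrt{2\alpha\log2}$. The CREM satisfies
\begin{equation}\label{eq:BK}
\lim_{N\to\infty}\frac1N\E\Phi_\beta(X)=\int_0^1\varphi_\beta(\hat a(t))\,dt,\qquad\beta\in(0,\infty];
\end{equation}
see \cite[Theorems 3.1 and 3.3]{BK} and, under our assumptions on $A$, \cite[(1.4) and (1.13)]{Ho}. We transfer this formula to other fields with a standard comparison.

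\begin{lemma}\label{lem:SF}
Let $V,V'$ be centred Gaussian vectors indexed by a finite set $I$, and let $\eta\ge0$. Suppose that $\E(V_u-V_{u'})^2\ge\E(V'_u-V'_{u'})^2-\eta$ for all $u,u'$. Then for $\beta\in(0,\infty]$,
\[
\E\Phi_\beta(V)\ge\E\Phi_\beta(V')-\sqrt{\eta\log|I|}.
\]
Moreover, $\Var\Phi_\beta(V)\le\max_u\Var V_u$.
\end{lemma}

\begin{proof}
For $\eta=0$ this is the Sudakov--Fernique inequality, whose interpolation proof \cite{Chatterjee} applies to each $\Phi_\beta$. In general, add independent centred Gaussians of variance $\eta/2$ to the $V_u$. Their expected maximum is at most $\sqrt{\eta\log|I|}$. The variance bound is the Gaussian Poincar\'e inequality.
\end{proof}

\subsection{The cube and the interval}

We adapt the block algorithms of \cite{ABM,HM,Ho}. Call a binary string $u$ \emph{$\ell$-guarded} if $u_i=0$ whenever $\ell$ divides $i$, and write $[u]=\sum_iu_i2^{-i}$. If two such strings of equal length first differ at position $i$, the next forced zero ensures that
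\begin{equation}\label{eq:guard}
|[u]-[u']|\ge2^{-i-\ell}.
\end{equation}

Fix $\beta\in(0,\infty]$, an integer $\ell\ge2$ and a multiple $M$ of $\ell$. Let $\mathcal G$ be the set of $\ell$-guarded strings of length $M$, and let $b_*=\lfloor N/M\rfloor$. For $0\le b\le b_*$ let $I_b=\{j:bM<Ns_j\le(b+1)M\}$. For $b<b_*$ and $u\in\mathcal G$ we define a move $\delta_b(u)$. On the cube it is the vector with $u$ in coordinates $bM+1,\dots,(b+1)M$ and zeros elsewhere. On the interval it is $2^{-bM}[u]$. The algorithm is as follows.
\begin{itemize}
\item Start from $z_0=0$.
\item For $b<b_*$, choose $u_b\in\mathcal G$ with probability proportional to $\exp(\beta Y_{I_b}(z_b+\delta_b(u_b)))$, taking a maximizer if $\beta=\infty$. Set $z_{b+1}=z_b+\delta_b(u_b)$.
\item Return $z_{b_*}$.
\end{itemize}
For fixed $M$ this takes polynomial time. Put $W_b=Y_{I_b}(z_b+\cdot)$, and for $b<b_*$ put $G_b=\Phi_\beta\big((W_b(\delta_b(u)))_{u\in\mathcal G}\big)$. Translation by $z_b$ rotates the amplitudes in block $b$ by angles which depend only on $\F$, earlier blocks and earlier choices. Hence, \emph{given $\F$, the fields $W_0,\dots,W_{b_*}$ are independent, and $W_b$ has the law of $Y_{I_b}$}.

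\begin{lemma}\label{lem:greedy}
For every $\eps>0$, if $\ell$ and then $M$ are chosen large enough, then
\[
\E\Big(N\int_0^1\varphi_\beta(a(t))\,dt-\eps N-\sum_{b<b_*}G_b\Big)_+=o(N).
\]
\end{lemma}

\begin{proof}[Proof of the first part of Theorem~\ref{th:main} for the cube and the interval]
Take $\beta=\infty$. We have $Y(z_{b_*})=\sum_{b<b_*}W_b(z_{b_*}-z_b)+W_{b_*}(0)$, and the last term has second moment $O(1)$. On the cube, $W_b$ does not depend on the coordinates after $(b+1)M$. So the $b$-th term equals $G_b$, and Lemma~\ref{lem:greedy} gives the result.

On the interval, $0\le z_{b_*}-z_{b+1}\le2^{-(b+1)M}$, so the $b$-th term is at least $G_b-\Delta_b$, where
\[
\Delta_b=\int_0^{2^{-(b+1)M}}\max_{u\in\mathcal G}|W_b'(\delta_b(u)+y)|\,dy .
\]
Given $\F$, each value of $2^{-(b+1)M}W_b'$ is a centred Gaussian of variance
\[
\sigma_b^2=\frac{4\pi^2N}m\sum_{j\in I_b}4^{-(b+1)M}\omega_j^2 .
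\]
As $|\mathcal G|\le2^M$, it follows that $\E[\Delta_b^2\mid\F]\le CM\sigma_b^2$. Now $\E\sigma_b^2\le C\int_{-\infty}^04^t\,dt$, and $\sum_b\sigma_b^2$ is $N/m$ times a sum of $m$ iid variables of bounded variance. Thus $\sum_b\sigma_b^2\le CN/M$ with high probability. On this event $\sum_b\Delta_b$ has conditional mean at most $CN/\sqrt M$, by Cauchy--Schwarz, and conditional variance at most $CN$, by independence. For large $M$ it is therefore at most $\eps N$ with high probability, and we conclude as before.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Let $\alpha_b$ be the infimum of $a$ on $[bM/N,(b+1)M/N]$, and suppose that $u,u'\in\mathcal G$ first differ at position $i$. Given $\F$, the variance of $W_b(\delta_b(u))-W_b(\delta_b(u'))$ is
\[
\mathcal D_b(u,u')=\frac{2N}m\sum_{j\in I_b}\big(1-\cos2\pi\langle\omega_j,\delta_b(u)-\delta_b(u')\rangle\big).
\]
On the cube its mean is at least $2\alpha_b(M-i+1)$. On the interval, by \eqref{eq:guard}, its mean is at least
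\[
2\alpha_b\int_0^M\big(1-\exp(-2\pi^24^{t-i-\ell})\big)\,dt\ge2\alpha_b(M-i-\ell-1).
\]
Its variance is at most $CMN/m=o(1)$. So $\eta_b=\max_{u,u'}|\mathcal D_b(u,u')-\E\mathcal D_b(u,u')|$ satisfies $\E\eta_b=o(1)$, uniformly in $b$.

Let $V^b$ be the Gaussian branching random walk on $\mathcal G$ with a step of variance $\alpha_b$ at each of the $M'=M(1-1/\ell)$ free positions. Then $\E(V^b_u-V^b_{u'})^2\le2\alpha_b(M-i+1)$, and Lemma~\ref{lem:SF} gives
\[
\E[G_b\mid\F]\ge\E\Phi_\beta(V^b)-C\sqrt{M\ell}-\sqrt{M\eta_b}.
\]
By \eqref{eq:BK} with $a\equiv1$ and scaling, $\E\Phi_\beta(V^b)/M'-\varphi_\beta(\alpha_b)\to0$ as $M\to\infty$. The convergence is uniform in $\alpha_b\le\|a\|_\infty$, since both terms are $\sqrt{2\log2}$-Lipschitz in $\sqrt{\alpha_b}$. Riemann integrability gives $M\sum_b\varphi_\beta(\alpha_b)=N\int_0^1\varphi_\beta(a)+o(N)$. So for $\ell$, then $M$, then $N$ large,
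\[
\sum_b\E[G_b\mid\F]\ge N\int_0^1\varphi_\beta(a)-\eps N-\sum_b\sqrt{M\eta_b}.
\]
The last sum has mean $o(N)$. Finally, $\Var(\sum_bG_b\mid\F)\le\sum_bN|I_b|/m\le N$.
\end{proof}

\subsection{The sphere}\label{sec:sphere}

We run Subag's Hessian ascent \cite{Subag} on a smoothed field. Write $\theta=2\pi\omega$ and $\theta_j=2\pi\omega_j$, and define
\[
H(z,\tau)=\sqrt{\frac Nm}\,\re\sum_j\zeta_j\exp\Big(\ii\langle\theta_j,z\rangle-\frac{\tau|\theta_j|^2}{2d}\Big).
\]
Thus $H(z,0)=Y(z)$. Let $T=\nabla^2H-d^{-1}(\Delta H)\,\mathrm{Id}$ be the traceless part of the Hessian in $z$. Put $\eta=1/(mN^4)$ and $\tau_i=(1-\eta)^i$, and let $i_*$ be the first index with $\tau_{i_*}\le8^{-L}$. Then $i_*=O(L/\eta)$ is polynomial in $N$.
\begin{itemize}
\item Start from $z_0=0$.
\item For $i<i_*$, let $u_i$ maximize $\langle u,T(z_i,\tau_i)u\rangle$ over unit vectors $u\perp z_i$, with its sign chosen so that $\langle\nabla H(z_i,\tau_i),u_i\rangle\ge0$. Set $z_{i+1}=z_i+\sqrt{\eta\tau_i}\,u_i$.
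\item Return $z_{i_*}/|z_{i_*}|$.
\end{itemize}
By induction $|z_i|^2=1-\tau_i$. The gain in each step is governed by
\[
\psi(\tau)=L\,\E[w^2e^{-w}],\qquad\text{where }w=\tau|\theta|^2/d .
\]
Extend $a$ by zero outside $[0,1]$. Conditioning on $Z$ and changing variables from $s$ to $w$ gives
\begin{equation}\label{eq:psi}
\psi(4^{-Lt})=\frac1{\log4}\,\E\int_0^\infty we^{-w}\,a\Big(t+\frac1L\log_4\frac{wd}{4\pi^2|Z|^2}\Big)\,dw .
\end{equation}
So $\psi\le C$. Also, if $t=t(d)$ tends to a continuity point $t_0\in(0,1)$ of $a$, then $\psi(4^{-Lt})\to a(t_0)/\log4$. Write $\lambda_2$ for the second largest eigenvalue.

\begin{lemma}\label{lem:hess}
For every $\eps>0$, with high probability, for all $i<i_*$ and all $|z|\le1$,
\[
\tau_i\,\lambda_2(T(z,\tau_i))\ge2d\big(\sqrt{\psi(\tau_i)}-\eps\big).
\]
\end{lemma}

\begin{proof}[Proof of the first part of Theorem~\ref{th:main} for the sphere]
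Work on $\mathcal E$ and on the event of Lemma~\ref{lem:hess}. At $(z_i,\tau_i)$, the $j$-th exponential in $H$ has modulus $e^{-w/2}$, with $w=\tau_i|\theta_j|^2/d$. The next step multiplies it by $e^{\ii\alpha+\gamma}$, where $\alpha=\langle\theta_j,z_{i+1}-z_i\rangle$ and $\gamma=\eta w/2$. Since $\alpha^2\le\eta dw$,
\[
e^{-w/2}\Big|e^{\ii\alpha+\gamma}-1-\ii\alpha+\frac{\alpha^2}2-\gamma\Big|\le e^{-w/2}\big(|\alpha|^3+\gamma|\alpha|+\gamma^2e^\gamma\big)\le C(\eta d)^{3/2}.
\]
On summing over $j$, the terms $\ii\alpha$ give $\langle\nabla H,z_{i+1}-z_i\rangle\ge0$. The terms $\gamma-\alpha^2/2$ give $\frac12\eta\tau_i\langle u_i,Tu_i\rangle\ge\frac12\eta\tau_i\lambda_2(T)$. Hence
\[
H(z_{i+1},\tau_{i+1})-H(z_i,\tau_i)\ge\eta d\big(\sqrt{\psi(\tau_i)}-\eps\big)-C\sqrt{Nm}\,(\eta d)^{3/2}.
\]
Now sum over $i<i_*$. The last terms contribute $O(N^2\sqrt{m\eta})=O(1)$, and those with $\eps$ at most $C\eps N$. The points $t_i$ defined by $\tau_i=4^{-Lt_i}$ have spacing $(1+o(1))\eta/(L\log4)$ and run past $1$. As $a$ is continuous almost everywhere, \eqref{eq:psi} and Fatou's lemma give
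\[
\eta d\sum_{i<i_*}\sqrt{\psi(\tau_i)}\ge N\log4\int_0^1\sqrt{\frac{a(t)}{\log4}}\,dt-o(N)=(x_*-o(1))N .
\]
The initial value $H(0,1)$ is centred with variance at most $N$. At the end, $1-|z_{i_*}|\le\tau_{i_*}\le8^{-L}$ and $|\theta_j|\le2^LN^{O(1)}$. So the value of $Y$ at the output differs from $H(z_{i_*},\tau_{i_*})$ by at most $2^{-L}N^{O(1)}=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hess}]
Fix $\tau=\tau_i$ and put $w_j=\tau|\theta_j|^2/d$. Given $\F$, the matrix $\tau d^{-1/2}\nabla^2H(z,\tau)$ is a centred Gaussian vector in $\R^{d^2}$. Its covariance does not depend on $z$, and equals
\[
\hat\Sigma=\frac Lm\sum_j\tau^2e^{-w_j}\theta_j^{\otimes4}.
\]
By rotation invariance, $\Sigma=\E\hat\Sigma$ is the covariance of $\sqrt{\psi(\tau)d/(d+2)}\,(\mathbf G+g\,\mathrm{Id})$. Here $\mathbf G$ is a GOE matrix with off-diagonal variance $1$, and $g$ is an independent standard Gaussian.

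The entries of $\tau^2e^{-w_j}\theta_j^{\otimes4}$ are bounded by $d^2w_j^2e^{-w_j}\le d^2$. By Hoeffding's inequality, with high probability all entries of $\hat\Sigma-\Sigma$ are at most $Ld^2\sqrt{N/m}$ in absolute value, for all $i<i_*$. Condition on such frequencies. As $m\ge N^{11}$, we get $\|\hat\Sigma-\Sigma\|_{\rm op}\le Ld^4\sqrt{N/m}\le1/N$, and therefore $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_{\rm op}\le N^{-1/2}$. Applying both square roots to one standard Gaussian vector couples the two matrices. With probability $1-e^{-\Omega(d^2)}$ they are within Frobenius distance $2d/\sqrt N=o(\sqrt d)$.

The spectral measure of $\mathbf G/\sqrt d$ lies outside a fixed neighbourhood of the semicircle law with probability $e^{-\Omega(d^2)}$ \cite{BG}. Also, $d^{-1}\operatorname{tr}\mathbf G$ is a centred Gaussian of variance $2/d$. So for each $\eps'>0$ the traceless part of $\mathbf G$ has $\lambda_2\ge(2-\eps')\sqrt d$ with probability $1-e^{-\Omega(d^2)}$. This proves the claimed inequality, with $\eps/2$ in place of $\eps$, for fixed $z$ and $i$ with conditional probability $1-e^{-\Omega(d^2)}$.

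On $\mathcal E$ the map $z\mapsto T(z,\tau)$ is $8^LN^{O(1)}$-Lipschitz. It is thus enough to take a union bound over $i$ and over a net of $e^{O(dL)}$ points, and $dL=o(d^2)$.
\end{proof}

We can now check the claim made in Section~\ref{sec:discussion}. For the mixture \eqref{eq:xi} and $\tau=4^{-Lt}$, the quantity $\tau^2\xi''(1-\tau)$ is given by \eqref{eq:psi} with $|Z|^2$ replaced by $d$. It is at most $C16^{-L(t-1)}$ for $t>1$. Dominated convergence gives $\int_0^1\sqrt{\xi''}=(x_*+o(1))L$.

\section{Computational hardness for $x>x_*$}\label{sec:hard}

Fix an integer $K\ge1$ and $\eps>0$. For $1\le k\le K$ put
\[
J_k=\Big\{j:\frac{k-1}K<s_j\le\frac kK\Big\},\qquad p_k=A\Big(\frac kK\Big)-A\Big(\frac{k-1}K\Big),\qquad h_k=\sqrt{\frac{2p_k\log2}K}+\eps .
\]
By analogy with \cite{ABM}, call a state $z$ \emph{$(\eps,K)$-steep} if $Y_{J_k}(z)\ge h_kN$ for some $k$.

\begin{proposition}\label{prop:steep}
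Assume LWE. In each of the three models, every polynomial-time algorithm returns an $(\eps,K)$-steep state with probability $N^{-\omega(1)}$.
\end{proposition}

\begin{proof}[Proof of the second part of Theorem~\ref{th:main}]
The sum $\sum_k\sqrt{p_k/K}$ is at most the upper Riemann sum of $\sqrt a$ with mesh $1/K$. Given $x>x_*$, we can therefore choose $K$ and then $\eps$ so that $\sum_kh_k<x$. Every state with $Y(z)\ge xN$ is then $(\eps,K)$-steep.
\end{proof}

The proposition rests on the following unconditional lemma, which is proved in Section~\ref{sec:lossy}. Put $n=\lceil\sqrt N\rceil$.

\begin{lemma}\label{lem:lossy}
For all $K$ and $\eps$ there is an integer $c\ge2$ with the following property. Let $q$ be the least prime with $q\ge n^c$. There are $D\le N$ and a polynomial-time randomized procedure which turns a matrix $U\in\Z_q^{m\times D}$ into an instance, such that:
\begin{enumerate}
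\item[(a)] If $U$ is uniform, the law of the instance is within total variation distance $N^{-\omega(1)}$ of that of the model.
\item[(b)] Suppose that $U=BS+E\bmod q$, where $B\in\Z_q^{m\times n}$, $S\in\Z_q^{n\times D}$, and $E$ has integer entries of absolute value at most $n$. Then with probability $1-e^{-\Omega(N)}$, uniformly in $B,S,E$, the instance has no $(\eps,K)$-steep state.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:steep}]
Apply Lemma~\ref{lem:lossy} with $\eps/2$ in place of $\eps$, and consider the following test of a matrix $U$. Generate an instance from $U$, run the algorithm, and evaluate $Y_{J_1},\dots,Y_{J_K}$ at its output. Accept if the output is $(\eps,K)$-steep, and reject if it is not $(\eps/2,K)$-steep. Either answer is allowed in between, so the test needs only finite precision and runs in polynomial time.

If $U$ is uniform, then by (a) the acceptance probability is at least the algorithm's success probability minus $N^{-\omega(1)}$. Suppose instead that $U=BS+E$, with $B$ and $S$ uniform and the entries of $E$ drawn independently from the LWE noise distribution. These entries are all at most $n$ in absolute value with probability $1-N^{-\omega(1)}$. By (b), the test accepts with probability $N^{-\omega(1)}$.

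Under LWE the two laws of $U$ are indistinguishable, by the usual hybrid argument. Given a challenge $(B,\mathbf y)$, put $\mathbf y$ in a uniformly chosen column. Fill the earlier columns with fresh vectors $B\mathbf s+\mathbf e$ and the later ones with uniform vectors. This turns the test into an LWE distinguisher, dividing its advantage by the number of columns. If only $n$ is given, the test can also guess the size of the instance, which costs another polynomial factor. The success probability is therefore $N^{-\omega(1)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lossy}}\label{sec:lossy}

Choose $\delta\in(0,1)$ so small that
\begin{equation}\label{eq:delta}
h_k^2>2\log2\,(1/K+2\delta)(p_k+\delta)\qquad\text{for all }k.
\end{equation}
Let $\Gamma=N^3m$, and choose $c$ so that $q\ge\Gamma^{1/\delta}$ for large $N$. This is possible because $m\le N^{O(1)}$. Note that $q=N^{O(1)}$ and $q^n=2^{o(N)}$. We identify $\Z_q$ with $\{0,\dots,q-1\}$.

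The procedure draws the scales and amplitudes from their true laws, and uses $U$ only for the frequencies. The event $\mathcal E$ will have probability $1-e^{-\Omega(N)}$ for every $U$. In case (b) we shall give each state a \emph{$k$-label}, determined by the state, $k$ and $S$, with two properties for large $N$:
\begin{enumerate}
\item[(i)] There are at most $2^{(1/K+2\delta)N}$ different $k$-labels.
\item[(ii)] On $\mathcal E$, if $z$ and $z'$ have the same $k$-label, then $\dist(\langle\omega_j,z-z'\rangle,\Z)\le3N^2/\Gamma$ for all $j\in J_k$.
\end{enumerate}

These properties imply (b). By (ii) and \eqref{eq:phase}, $Y_{J_k}$ varies by at most $12\pi/\sqrt{Nm}\le1$ among states with a given $k$-label. Pick one representative of each label. Given $\F$, the value of $Y_{J_k}$ at a representative is a centred Gaussian of variance $N|J_k|/m$. This variance is at most $(p_k+\delta)N$ with probability $1-e^{-\Omega(m)}$. By (i), a steep state exists with probability at most
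\[
e^{-\Omega(N)}+\sum_{k=1}^K2^{(1/K+2\delta)N}\exp\Big(-\frac{(h_kN-1)^2}{2(p_k+\delta)N}\Big),
\]
which is $e^{-\Omega(N)}$ by \eqref{eq:delta}. It remains to define the frequencies and the labels.

\medskip
\noindent\emph{The cube.}
Take $D=N$. For $i\le\lceil Ns_j\rceil$ set $\omega_{ji}=(U_{ji}+\rho_{ji})/q$, with independent $\rho_{ji}$ uniform on $[0,1)$, and set the other coordinates to zero. For uniform $U$ this is exactly the law of the model.

Let $r=\lfloor N(k-1)/K\rfloor$ and $r'=\lceil Nk/K\rceil$, and write $S_i$ for the columns of $S$. The $k$-label of $z$ consists of
\[
\sum_{i\le r}z_iS_i\in\Z_q^n\qquad\text{and}\qquad(z_{r+1},\dots,z_{r'}).
\]
There are at most $q^n2^{N/K+2}$ labels, which gives (i). For $j\in J_k$ we have $r\le\lceil Ns_j\rceil\le r'$. If $z$ and $z'$ have the same label, the contribution of $BS$ cancels, and
\[
\langle\omega_j,z-z'\rangle\equiv\sum_{i\le r}(z_i-z_i')\,\frac{E_{ji}+\rho_{ji}}q\pmod1 .
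\]
The right side is at most $N(n+1)/q\le3N^2/\Gamma$ in absolute value. This gives (ii).

\medskip
\noindent\emph{The Euclidean models: frequencies.}
Let $P=2^{\sqrt{L\log_2N}}$, so that $P=N^{\omega(1)}$ and $\log P=o(L)$. Let $r(s)$ be the largest integer $r\ge1$ with $q^r\le2^{Ls}/P$, or $0$ if there is none. Index the columns of $U$ by pairs $(l,i)$ with $1\le l\le d$ and $1\le i\le\lfloor L/\log_2q\rfloor$. Their number $D$ satisfies $q^D\le2^N$.

To generate $\omega_{jl}$, put $r=r(s_j)$, draw a centred Gaussian of variance $4^{Ls_j}$, and write it as
\[
q^rh+\sum_{i=1}^rw_iq^{i-1}+w_0,\qquad h\in\Z,\quad w_1,\dots,w_r\in\{0,\dots,q-1\},\quad w_0\in[0,1).
\]
Then replace each digit $w_i$, $1\le i\le r$, by $U_{j,(l,i)}$. This moves the number by at most $2^{Ls_j}$, so $\mathcal E$ still has probability $1-e^{-\Omega(N)}$.

Suppose that $U$ is uniform and $r\ge1$. The new density at a point is an average of values of the Gaussian density in the same cell $[hq^r,(h+1)q^r)$. The oscillations of the Gaussian density over these cells add up to at most twice its maximum, which is less than $2^{-Ls_j}$. So the two densities are within $q^r2^{-Ls_j}\le1/P$ in $L^1$. Distinct pairs $(j,l)$ use distinct entries of $U$, so (a) holds with error $md/P$.

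For every $U$, the construction gives
\begin{equation}\label{eq:digits}
q^{-i}\omega_{jl}\equiv\frac{U_{j,(l,i)}+\rho_{jli}}q\pmod1,\qquad1\le i\le r(s_j),
\end{equation}
for some $\rho_{jli}\in[0,1)$. Indeed, the digits above position $i$ contribute an integer, and those below contribute less than $1/q$.

\medskip
\noindent\emph{The Euclidean models: labels.}
Now let $r=r((k-1)/K)$. Then $r\le r(s_j)$ for $j\in J_k$, and $q^{r+1}>2^{L(k-1)/K}/P$. Expand each coordinate of a state $z\in[-1,1]^d$ as
\[
z_l=t_{l0}+\sum_{i=1}^rt_{li}\,q^{-i}+y_l,\qquad t_{l0}\in\{-1,0,1\},\quad t_{li}\in\{0,\dots,q-1\},\quad0\le y_l<q^{-r}.
\]
The $k$-label of $z$ consists of
\[
(t_{l0})_l,\qquad\sum_{l,i}t_{li}S_{(l,i)}\in\Z_q^n,\qquad\big(\lfloor\Gamma t_{li}/q\rfloor\big)_{l,i},\qquad\big(\lfloor\Gamma2^{Lk/K}y_l\rfloor\big)_l,
\]
where $l\le d$ and $1\le i\le r$. The number of labels is at most
\[
3^d\cdot q^n\cdot\Gamma^D\cdot\big(1+\Gamma qP\,2^{L/K}\big)^d .
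\]
Here $\Gamma^D\le q^{\delta D}\le2^{\delta N}$. Since $\log(\Gamma qP)=o(L)$, the other factors have product $2^{N/K+o(N)}$. This proves (i).

If $z$ and $z'$ have the same label and $j\in J_k$, then by \eqref{eq:digits} the contribution of $BS$ again cancels:
\[
\langle\omega_j,z-z'\rangle\equiv\sum_{l,i}(t_{li}-t'_{li})\,\frac{E_{j,(l,i)}+\rho_{jli}}q+\sum_l\omega_{jl}(y_l-y_l')\pmod1 .
\]
As $|t_{li}-t'_{li}|<q/\Gamma$, the first sum is at most $D(n+1)/\Gamma$ in absolute value. On $\mathcal E$ we have $|\omega_{jl}|\le N2^{Lk/K}$, so the second is at most $dN/\Gamma$. This proves (ii), and the lemma. \qed

\section{Approximating the Gibbs measure}\label{sec:gibbs}

In this section we work on the cube. By Proposition~\ref{prop:statics}, $\beta\Phi_\beta(Y)/N\to\int_0^1f(\beta\sqrt{\hat a})$ in probability.

\begin{proof}[Proof of the first part of Theorem~\ref{th:gibbs}]
Run the block algorithm of Section~\ref{sec:alg} with the given $\beta$. The output determines all the choices $u_b$, and its probability is $\prod_{b<b_*}\exp(\beta Y_{I_b}(z_{b_*})-\beta G_b)$. As in \cite[Proposition 2.1]{Ho}, it follows that
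\[
D_{KL}(\nu\|\mu_\beta)=\beta\Phi_\beta(Y)-\beta\,\E\Big[\sum_{b<b_*}G_b+W_{b_*}(0)\ \Big|\ \text{the instance}\Big].
\]
We have $\E|W_{b_*}(0)|=O(1)$. The claim follows from Lemma~\ref{lem:greedy}, applied with $\eps/(2\beta)$, and the inequalities of Jensen and Markov.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{th:gibbs}]
Use the notation of Section~\ref{sec:hard} with parameters $K$ and $\eps'$, and let $\mathcal N$ be the set of states which are not $(\eps',K)$-steep. By Proposition~\ref{prop:steep}, $\nu(\mathcal N)\to1$ in probability. The data processing inequality gives
\begin{equation}\label{eq:DPI}
D_{KL}(\nu\|\mu_\beta)\ge\nu(\mathcal N)\log\frac1{\mu_\beta(\mathcal N)}-\log2 .
\end{equation}
Let $\gamma_k=\min\{\beta,\sqrt{2\log2/(Kp_k)}\}$, with $\gamma_k=\beta$ if $p_k=0$. On $\mathcal N$ we have $\beta Y_{J_k}\le\gamma_kY_{J_k}+(\beta-\gamma_k)h_kN$. The bands are independent given $\F$, so
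\[
\frac1N\log\E\Big[\sum_{z\in\mathcal N}e^{\beta Y(z)}\ \Big|\ \F\Big]\le\log2+\sum_k\Big(\frac{\gamma_k^2|J_k|}{2m}+(\beta-\gamma_k)h_k\Big).
\]
Since $|J_k|/m\to p_k$, the right side is at most $K^{-1}\sum_kf(\beta\sqrt{Kp_k})+K\beta\eps'+o(1)$ with high probability. For $K$ large and then $\eps'$ small, this is at most $\int_0^1f(\beta\sqrt a)+\eps/3$. By Markov's inequality, $\log(1/\mu_\beta(\mathcal N))\ge(\kappa(\beta)-\eps/2)N$ with high probability. Now apply \eqref{eq:DPI}.
\end{proof}

\section{Open questions}\label{sec:open}

\begin{enumerate}
\item Is $\mathsf{ALG}$ the polynomial-time threshold of a spherical spin glass with a \emph{fixed} mixture, under a standard assumption? Our labels waste at least of order $\log N$ bits in each coordinate, which is negligible only when $L/\log d\to\infty$. One may ask whether the fixed-mixture model is indistinguishable from a landscape whose maximum is $d\,(\mathsf{ALG}+\eps)$.

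\item Does exceeding $x_*$ take time $2^{\Omega(N)}$, as it does in the query model? Our reduction needs $q^n\le2^{\delta N}$ with $q$ polynomial in $N$, so it cannot use lattices of dimension larger than order $N/\log N$.

\item What is the threshold when $m/N$ tends to a finite constant? The empirical covariance is then no longer uniformly close to its mean, and we expect both the maximum and the threshold to depend on this constant.
\end{enumerate}

\appendix

\section{The maximum and the free energy}\label{sec:app}

\begin{proposition}\label{prop:statics}
In all three models, $N^{-1}\max_\Omega Y\to x_s$ in probability. On the cube, $N^{-1}\Phi_\beta(Y)\to\int_0^1\varphi_\beta(\hat a(t))\,dt$ in probability for every $\beta\in(0,\infty]$.
\end{proposition}

\begin{proof}
Given $\F$, the field $Y$ is Gaussian with covariance $N\hat R(z-z')$, where $\hat R(y)=m^{-1}\sum_j\cos2\pi\langle\omega_j,y\rangle$. Let $R=\E\hat R$. For any deterministic set of $2^{O(N)}$ states, Hoeffding's inequality shows that with high probability
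\begin{equation}\label{eq:cov}
\max_{z,z'}|\hat R(z-z')-R(z-z')|=O\big(\sqrt{N/m}\big)=o(1).
\end{equation}
On the cube, $NR$ is the covariance of the CREM. The claim follows from \eqref{eq:BK} and Lemma~\ref{lem:SF}, applied in both directions with $\eta=o(N)$.

In the Euclidean models, extend $A$ to $\R$ as a distribution function. The function $u\mapsto\exp(-2\pi^24^u)-\mathbf 1_{u<0}$ is integrable and $a$ is bounded, so uniformly in $y\ne0$,
\begin{equation}\label{eq:R}
R(y)=\int_0^1\exp\big(-2\pi^24^{Ls}|y|^2\big)a(s)\,ds=A\Big(\frac1L\log_2\frac1{|y|}\Big)+O(1/L).
\end{equation}

For the upper bound, let $L'=L+\lceil\log_2(N^4m)\rceil$ and $N'=dL'=(1+o(1))N$. Cut $[-1,1]^d$ into $2^{N'}$ equal dyadic cubes, and pick a state in each cube which meets $\Omega$. By \eqref{eq:phase}, on $\mathcal E$ the maximum over these states is within $o(1)$ of $\max_\Omega Y$. Encode a cube by the $N'$ binary digits of its coordinates, listed in order of significance. If two codes share their first $tN'$ bits, the states are at distance at most $2^{-(t-o(1))L}$. Then $R\ge A(t)-o(1)$ by \eqref{eq:R}. By \eqref{eq:cov} and Lemma~\ref{lem:SF}, comparison with the CREM of depth $N'$ gives $\max_\Omega Y\le(x_s+o(1))N$ with high probability.

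For the lower bound, let $\ell=\lceil\sqrt L\rceil$. Let $d'=1$ for the interval and $d'=d-1$ for the sphere. To $\ell$-guarded strings $u^1,\dots,u^{d'}$ of length $L$ associate the point $y=d^{-1/2}([u^1],\dots,[u^{d'}])$. The corresponding state is $y$ on the interval and $(y,\sqrt{1-|y|^2})$ on the sphere. Encode it by its $N''=(1-o(1))N$ free bits, in order of significance. If two distinct codes share exactly $tN''$ initial bits, then by \eqref{eq:guard} the states are at distance at least $2^{-(t+o(1))L}$. Then $R\le A(t)+o(1)$. Comparison with the CREM of depth $N''$ gives $\max_\Omega Y\ge(x_s-o(1))N$ with high probability.
\end{proof}

\end{document}
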